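\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Remark}{\medskip\noindent\textbf{Remark.} }

\title{One inequality for the structural error bounds of the Nystr\"om method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the deterministic spectral,
Frobenius, and trace norm bounds of Gittens and Mahoney for sketches of
symmetric positive semi-definite (SPSD) matrices, with any number of power
iterations. All three follow from one elementary matrix inequality by
choosing two scalar parameters. The proof needs no block formula for a
projector, no oblique projector, and no separate power inequality. It
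yields the Frobenius norm bound in its later, stronger form. A further
choice of the parameters improves the spectral norm bound to the best one
possible in terms of the same quantities.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

We study the error of the Nystr\"om approximation to an SPSD matrix formed
from an arbitrary sketching matrix. The main theoretical result of Gittens
and Mahoney~\cite[Theorems~1--3]{GM} bounds this error in three norms, and
their guarantees for random sampling and random projection all come from
inserting probabilistic estimates into it. Our aim is to prove this
deterministic result, under its original hypotheses, as simply as we can.

The result contains two kinds of statement about the power method. In the
Frobenius and trace norms, iterating multiplies the additional error by a
power of an eigenvalue ratio. In the spectral norm, iterating replaces the
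additional error term by a root, and no eigenvalue gap is needed. The
proofs known to us reach the second kind of statement through an extra
stage of argument.

This paper makes three contributions.
\begin{itemize}
\item First, we show in a few lines that any scalar inequality
$a\le\alpha+\beta a^{2q-1}$ valid at the leading eigenvalues gives a bound
on the error of the sketch built from the $q$th power of the matrix
(Lemma~\ref{lem:main}).
\item Second, we obtain both kinds of statement by choosing $\alpha$ and
$\beta$ (Theorems~\ref{thm:spec}, \ref{thm:frob}, and~\ref{thm:trace}).
\item Third, we show that the best choice of $\alpha$ and $\beta$ gives a
smaller spectral norm bound, which is attained (Theorem~\ref{thm:sharp}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation and reviews earlier proofs.
Section~\ref{sec:det} contains the entire proof of the Gittens--Mahoney
bounds, and Section~\ref{sec:sharp} contains the refinement.
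Section~\ref{sec:conc} closes with a short discussion.

\section{Notation, Preliminaries, and Related Prior Work}
\label{sec:prelim}

\subsection{Notation}
\label{sec:notation}

Throughout, $A\in\R^{n\times n}$ is SPSD with eigenvalues
$\lambda_1\ge\dots\ge\lambda_n\ge0$, and the target rank $k$ satisfies
$1\le k<n$ and $\lambda_k>0$. We split an eigendecomposition of $A$ after
the $k$th eigenvalue:
\[
 A=U_1\Sigma_1U_1^T+U_2\Sigma_2U_2^T,\qquad
 \Sigma_1=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\quad
 \Sigma_2=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_n),
\]
where $U=(U_1\ \ U_2)$ is orthogonal. Any sketching matrix
$S\in\R^{n\times\ell}$ and any integer $q\ge1$ determine an approximation
$CW^\dagger C^T$ and its residual $E$ through
\[
 C=A^qS,\qquad W=S^TA^{2q-1}S,\qquad E=A-CW^\dagger C^T.
\]
Here $\dagger$ is the Moore--Penrose pseudoinverse; $A$ and $W$ may be
singular. With $\Omega_i=U_i^TS$ for $i=1,2$, we abbreviate
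\[
 p=2q-1,\qquad
 \gamma=\frac{\lambda_{k+1}}{\lambda_k},\qquad
 G=\Sigma_2^{1/2}\Omega_2\Omega_1^\dagger,\qquad
 H=\Sigma_2^{p/2}\Omega_2\Omega_1^\dagger=\Sigma_2^{q-1}G.
\]
Zeroth powers equal $1$ or $I$. The spectral, Frobenius, and trace norms
are written $\|\cdot\|_\xi$ with $\xi=2,\F,\star$, and $X\preceq Y$ means
that $Y-X$ is SPSD.

\subsection{Preliminaries}

For a matrix $B$ of any rank, $B(B^TB)^\dagger B^T$ is the orthogonal
projector onto the range of $B$, as the SVD shows. We also use three
textbook properties of the norms~\cite[Chapters~III and~IV]{Bhatia}.
\begin{itemize}
\item[(N1)] $\|M^TM\|_\xi=\|MM^T\|_\xi$ for every square $M$.
\item[(N2)] If $0\preceq X\preceq Y$, then $\|X\|_\xi\le\|Y\|_\xi$.
\item[(N3)] $\|KML\|_\xi\le\|K\|_2\|M\|_\xi\|L\|_2$ whenever the product
is defined.
\end{itemize}

\subsection{Related Prior Work}
\label{sec:prior}

Let $Q$ be the orthogonal projector onto the orthogonal complement of the
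range of $A^{p/2}S$. The identity $E=A^{1/2}QA^{1/2}$ of
Gittens~\cite{Gittens} turns Nystr\"om error bounds into projection error
bounds for $A^{1/2}$. It is now called the Gram correspondence; see the
survey~\cite{EKN}. Projection error bounds in terms of
$\Omega_2\Omega_1^\dagger$ go back to Boutsidis, Mahoney, and
Drineas~\cite{BMD} and to Halko, Martinsson, and Tropp~\cite{HMT}.

For the Frobenius and trace norms, the proof in~\cite{GM} follows the
method of~\cite{HMT}. It passes to a $k$-dimensional subspace of the
sketch, writes the associated projector as a $2\times2$ block matrix, and
estimates the blocks. Later work in the same tradition gives the stronger
bound
\begin{equation}
\label{eq:gap}
 \|E\|_\xi\le\|\Sigma_2\|_\xi+\gamma^{2(q-1)}\|GG^T\|_\xi .
\end{equation}
For Schatten norms this follows from Saibaba~\cite[Theorem~8]{Saibaba},
who assumes $\gamma<1$, and for all unitarily invariant norms it follows
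from Persson and Kressner~\cite[Lemma~3.13]{PK}.

For $q=1$ the block computation has several replacements. Martinsson and
Tropp~\cite{MT} use Schur complements, and Tropp and
Webber~\cite[Section~8]{TW} use parallel sums. The shortest argument we
know, and the closest to ours, is that of
Nakatsukasa~\cite[Sections~3.2--3.3]{Nak}. In our notation it uses
$QA^{1/2}S=0$ to insert an oblique projector,
$QA^{1/2}=QA^{1/2}(I-S\Omega_1^\dagger U_1^T)$, and then drops the
factor~$Q$.

The spectral norm bound for $q>1$ is not a case of~\eqref{eq:gap}. Its
standard proof~\cite[Theorem~9.2]{HMT}, which~\cite{GM} invokes, first
establishes the power inequality~\cite[Proposition~8.6]{HMT}
\begin{equation}
\label{eq:power}
 \|QAQ\|_2^{\,p}\le\|QA^pQ\|_2 .
\end{equation}
It then applies the $q=1$ bound to the matrix $A^p$ to get
\begin{equation}
\label{eq:hmt}
 \|E\|_2^{\,p}\le\|\Sigma_2\|_2^{\,p}+\|H\|_2^2,
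\end{equation}
and \cite{GM} finishes with the subadditivity of the $p$th root.

Three ideas in our proof are borrowed: the Gram correspondence, the
multiplication by $\Omega_1^\dagger$, and the use of the fact that $Q$
annihilates the sketch. In addition, the scalar inequalities we choose
amount to splitting the spectrum at a threshold, a familiar device in
gap-free analyses of the power method~\cite{KW,MM}. Our contribution is
the two-parameter inequality of Lemma~\ref{lem:main} and its use. No
result from this subsection is assumed below.

\subsection{An overview of the proof}

The residual has the same eigenvalues as $QAQ$. Because $Q$ annihilates
the sketch, the leading term $U_1\Sigma_1^pU_1^T$ and the trailing term
$U_2HH^TU_2^T$ become equal when multiplied by $Q$ on both sides. We
therefore bound $\Sigma_1$ by $\alpha I+\beta\Sigma_1^p$ and exchange one
term for the other. What remains is block diagonal, and its norms can be
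read off. Table~\ref{tab:compare} compares this with the earlier routes.
For $q=1$ the argument is close to Nakatsukasa's; the main saving is that
general $q$ costs no further matrix argument.

\begin{table}[ht]
\small
\begin{tabular}{|p{1.25in}|p{2.15in}|p{2.25in}|}
\hline
Route & Frobenius and trace norms & Spectral norm, all $q$\\
\hline
\cite{GM}, using \cite{HMT}
 & pass to a subspace, compute its projector, estimate the blocks
 & prove \eqref{eq:power}, apply the block argument to $A^p$, take roots\\
\hline
\cite{Nak} combined with \cite{HMT}
 & insert an oblique projector (adapted to $q$), expand the product
 & prove \eqref{eq:power}, apply the oblique projector argument to $A^p$,
   take roots\\
\hline
This paper
 & Lemma~\ref{lem:main} with $(\alpha,\beta)=(0,\lambda_k^{1-p})$
 & Lemma~\ref{lem:main} with $(\alpha,\beta)=(t,t^{1-p})$\\
\hline
\end{tabular}
\medskip
\caption{Routes to the three bounds. Each starts from the Gram
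correspondence.}
\label{tab:compare}
\end{table}

\section{Theoretical Aspects of SPSD Sketching}

\subsection{Deterministic Error Bounds}
\label{sec:det}

We keep the notation of Section~\ref{sec:notation}.
Theorems~\ref{thm:spec}--\ref{thm:trace} below are the three bounds
of~\cite{GM}, and each is a consequence of the following lemma.

\begin{lemma}
\label{lem:main}
Suppose that $\Omega_1$ has full row rank and that $\alpha,\beta\ge0$
satisfy $\lambda_i\le\alpha+\beta\lambda_i^p$ for $i=1,\dots,k$. Then, for
$\xi=2,\F,\star$,
\[
 \|E\|_\xi\le\|D\|_\xi,\qquad\text{where}\quad
 D=\begin{pmatrix}\alpha I_k&0\\0&\Sigma_2+\beta HH^T\end{pmatrix}.
\]
\end{lemma}

\begin{proof}
Put $B=A^{p/2}S$, let $Q$ be the orthogonal projector
$I-B(B^TB)^\dagger B^T$, and write $Q_i=QU_i$. Since $C=A^{1/2}B$ and
$W=B^TB$, we have $E=A^{1/2}QA^{1/2}$. Hence $\|E\|_\xi=\|QAQ\|_\xi$, by
(N1) with $M=QA^{1/2}$.

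From $QB=0$ and $\Omega_1\Omega_1^\dagger=I$ we get
\[
 0=QB\Omega_1^\dagger=Q_1\Sigma_1^{p/2}+Q_2H,
 \qquad\text{so}\qquad
 Q_1\Sigma_1^pQ_1^T=Q_2HH^TQ_2^T.
\]
The hypothesis says that $\Sigma_1\preceq\alpha I+\beta\Sigma_1^p$, and
therefore
\[
 QAQ=Q_1\Sigma_1Q_1^T+Q_2\Sigma_2Q_2^T
 \preceq\alpha Q_1Q_1^T+Q_2(\Sigma_2+\beta HH^T)Q_2^T=(QU)D(QU)^T.
\]
As $\|QU\|_2\le1$, the claim follows from (N2) and (N3).
\end{proof}

\subsubsection{Spectral Norm Bounds}

A positive $\alpha$ gives the gap-free bound.

\begin{theorem}
\label{thm:spec}
If $\Omega_1$ has full row rank, then
\[
 \|A-CW^\dagger C^T\|_2\le\|\Sigma_2\|_2+
 \big\|\Sigma_2^{q-1/2}\Omega_2\Omega_1^\dagger\big\|_2^{2/(2q-1)}.
\]
\end{theorem}

\begin{proof}
Let $t>\|H\|_2^{2/p}$. Every $a\ge0$ satisfies $a\le t+t^{1-p}a^p$: the
first term suffices when $a\le t$, and the second when $a\ge t$.
Lemma~\ref{lem:main} with $(\alpha,\beta)=(t,t^{1-p})$ gives
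\[
 \|E\|_2\le\max\big\{t,\ \|\Sigma_2\|_2+t^{1-p}\|H\|_2^2\big\}
 \le\|\Sigma_2\|_2+t.
\]
Now let $t$ decrease to $\|H\|_2^{2/p}$.
\end{proof}

\subsubsection{Frobenius Norm Bounds}

Taking $\alpha=0$ gives the bounds that involve $\gamma$. Recall that
$G=\Sigma_2^{1/2}\Omega_2\Omega_1^\dagger$.

\begin{theorem}
\label{thm:frob}
If $\Omega_1$ has full row rank, then
\begin{align*}
 \|A-CW^\dagger C^T\|_\F
 &\le\|\Sigma_2\|_\F+\gamma^{2(q-1)}\|G\|_2\|G\|_\F\\
 &\le\|\Sigma_2\|_\F+\gamma^{q-1}\|G\|_2
   \Big(\sqrt{2\Tr(\Sigma_2)}+\gamma^{q-1}\|G\|_\F\Big).
\end{align*}
\end{theorem}

\begin{proof}
For $i\le k$ we have $\lambda_i\le\lambda_k^{1-p}\lambda_i^p$, so
Lemma~\ref{lem:main} applies with $(\alpha,\beta)=(0,\lambda_k^{1-p})$.
Using $H=\Sigma_2^{q-1}G$, $p-1=2(q-1)$, and (N3), we find for each $\xi$
that
\begin{equation}
\label{eq:allnorms}
 \|E\|_\xi\le\|\Sigma_2\|_\xi+\lambda_k^{1-p}\|HH^T\|_\xi
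 \le\|\Sigma_2\|_\xi+\gamma^{2(q-1)}\|GG^T\|_\xi .
\end{equation}
Since $\|GG^T\|_\F\le\|G\|_2\|G\|_\F$, the first inequality of the theorem
follows. The second only adds a nonnegative term.
\end{proof}

\Remark The second line of Theorem~\ref{thm:frob} is the bound stated
in~\cite{GM}. Along the way, \eqref{eq:allnorms} reproves the later
improvement~\eqref{eq:gap} of~\cite{Saibaba,PK}.

\subsubsection{Trace Norm Bounds}

The same choice of parameters settles the last norm.

\begin{theorem}
\label{thm:trace}
If $\Omega_1$ has full row rank, then
\[
 \|A-CW^\dagger C^T\|_\star\le\Tr(\Sigma_2)+\gamma^{2(q-1)}
 \big\|\Sigma_2^{1/2}\Omega_2\Omega_1^\dagger\big\|_\F^2 .
\]
\end{theorem}

\begin{proof}
Take $\xi=\star$ in~\eqref{eq:allnorms}, and note that
$\|\Sigma_2\|_\star=\Tr(\Sigma_2)$ and $\|GG^T\|_\star=\|G\|_\F^2$.
\end{proof}

\subsection{An Optimal Spectral Norm Bound}
\label{sec:sharp}

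The proof of the bounds of~\cite{GM} is complete. We now show that
Lemma~\ref{lem:main} determines the exact worst-case spectral error, given
the two norms that appear in Theorem~\ref{thm:spec}. In this subsection
$q\ge2$ and
\[
 c_p=\frac{(p-1)^{p-1}}{p^p}.
\]

\begin{theorem}
\label{thm:sharp}
Suppose that $\Omega_1$ has full row rank. Put $b=\|\Sigma_2\|_2$ and
$h=\|H\|_2^2$, and let $\tau$ be the unique solution in $[b,\infty)$ of
\[
 \tau^{p-1}(\tau-b)=c_ph.
\]
Then $\|A-CW^\dagger C^T\|_2\le\tau$. For any prescribed $b,h>0$, equality
holds for some $A$ and $S$ with $n=2$ and $k=\ell=1$.
\end{theorem}

\begin{proof}
If $h=0$, then $\tau=b$ and Theorem~\ref{thm:spec} gives the claim. Assume
that $h>0$, so that $\tau>b$. For $a\ge0$ and $t>0$, the
arithmetic--geometric mean inequality, applied to $p-1$ copies of
$t/(p-1)$ and one copy of $c_pt^{1-p}a^p$, gives
\begin{equation}
\label{eq:amgm}
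 a\le t+c_pt^{1-p}a^p,
\end{equation}
because these $p$ numbers have product $(a/p)^p$. Lemma~\ref{lem:main}
with $(\alpha,\beta)=(\tau,c_p\tau^{1-p})$ then yields
\[
 \|E\|_2\le\max\{\tau,\ b+c_p\tau^{1-p}h\}=\tau .
\]

For equality, set $a=p\tau/(p-1)>b$, $A=\operatorname{diag}(a,b)$, and
$S=(1,\sqrt{h/b^p})^T$. Then $H=\sqrt h$ and
$A^{p/2}S=(a^{p/2},\sqrt h)^T$, so $Q$ projects onto the span of
$(\sqrt h,-a^{p/2})^T$. Consequently
\[
 \|E\|_2=\|QAQ\|_2=\frac{ah+ba^p}{h+a^p}.
\]
This equals $\tau$ exactly when $h(a-\tau)=a^p(\tau-b)$. By the
definitions of $a$ and $\tau$, both sides are $h\tau/(p-1)$.
\end{proof}

\Remark Since $(\tau-b)^p\le c_ph$, the additional error in
Theorem~\ref{thm:spec} can be multiplied by $c_p^{1/p}$, which is about
$0.53$ when $q=2$. Theorem~\ref{thm:sharp} also improves~\eqref{eq:hmt},
because
\[
 \tau^p-b^p\le p\tau^{p-1}(\tau-b)=(1-1/p)^{p-1}h .
\]

\Remark The same parameters give a gap-free bound in the trace norm. By
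\eqref{eq:amgm} and Lemma~\ref{lem:main}, we have
$\|E\|_\star\le\Tr(\Sigma_2)+kt+c_pt^{1-p}\|H\|_\F^2$ for all $t>0$.
Letting $t$ tend to $(1-1/p)(\|H\|_\F^2/k)^{1/p}$ gives
\[
 \|A-CW^\dagger C^T\|_\star\le\Tr(\Sigma_2)+k^{1-1/p}\|H\|_\F^{2/p}.
\]
Unlike Theorem~\ref{thm:trace}, this bound reflects the number of
iterations even when $\gamma=1$.

\section{Discussion and Conclusion}
\label{sec:conc}

The gap-dependent and gap-free bounds for SPSD sketches are instances of
one inequality. In the variable $x=a^p$, the hypothesis of
Lemma~\ref{lem:main} asks for a line $\alpha+\beta x$ that lies above the
curve $x^{1/p}$ at the points $\lambda_1^p,\dots,\lambda_k^p$. The line
through the origin and $(\lambda_k^p,\lambda_k)$ gives the bounds
involving $\gamma$. A line lying above the whole curve gives a gap-free
bound, and a suitable tangent line gives the optimal one in the spectral
norm.

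We have treated only the deterministic part of the analysis. The
stochastic bounds of~\cite{GM} use that part solely through
Theorems~\ref{thm:spec}--\ref{thm:trace}, so the proof above can replace
the original one with no change to the probabilistic estimates.

\end{document}
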